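# Weighted Principal Components with a Nearly Singular Error Covariance: Efficiency and Rates Faster than Root-N

Claude

*Autonomous unpublished manuscript*

## Abstract

The gain of weighted over ordinary principal components is limited by the condition number of the idiosyncratic covariance, and the existing theory of feasible weighting keeps that number bounded. We ask how much of the gain can be realized when it is unbounded. For a factor model with $N$ series, $T$ periods and Gaussian errors with an unknown banded covariance, we propose an annealed weighting scheme whose error bound does not involve the smallest eigenvalue. It is as efficient as infeasible GLS if the condition number is $o(\min\{T^2,N^{2/3}\})$, and no estimator can improve the order $T^2$. Beyond this threshold the factors can still be estimated faster than at rate $\sqrt N$. When the errors are cross-sectional differences of order $d$ with unknown scales, the minimax rate is exactly $\sqrt N\min\{N,T\}^d$, while the infeasible rate is $N^{d+1/2}$. Finally, the simulation design of Bai and Liao (2013) is shown to be nearly singular, and its factors can be estimated at a rate polynomially faster than $\sqrt N$.

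## 1 Introduction

Idiosyncratic errors in large factor models are usually heteroskedastic and correlated across series, so the method of principal components (PC) is inefficient. Bai and Liao (2013) showed that weighted principal components (WPC), with a thresholded estimate of the inverse error covariance as the weight, attain the variance of generalized least squares (GLS). They assume that the eigenvalues of the error covariance are bounded away from zero and infinity.

This assumption excludes the cases in which weighting matters most. By the Kantorovich inequality, the variance of PC exceeds that of GLS by a factor of at most $(1+\chi)^2/(4\chi)$, where $\chi$ is the condition number. Large gains therefore need combinations of series that are almost free of noise. This paper asks whether such combinations can be learned from the data, and how fast the factors can then be estimated.

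### 1.1 The model

We observe
$$Y_t=\Lambda f_t+u_t,\qquad t\le T,$$
where $\Lambda=(\lambda_1,\dots,\lambda_N)'$ is $N\times r$ and $\Sigma_u=\mathrm{cov}(u_t)$. Write $Y=(Y_1,\dots,Y_T)$ and $F=(f_1,\dots,f_T)'$. If $\Lambda$ and $\Sigma_u$ were known, the GLS estimator of $f_t$ would have variance $S^{-1}$, where
$$S=\Lambda'\Sigma_u^{-1}\Lambda .$$

Factors are identified only up to rotation. For an estimator $\widehat F$, let $H=\widehat F'F/T$ and measure the error by
$$R(\widehat F)=\frac1T\sum_{t=1}^T(H^{-1}\widehat f_t-f_t)(H^{-1}\widehat f_t-f_t)',$$
with $R=\infty$ if $H$ is singular. When $F'F/T=I_r$, the eigenvalues of $R$ are the squared tangents of the principal angles between $\widehat F$ and $F$.

### 1.2 Summary of contributions

First, we construct a feasible WPC estimator for banded $\Sigma_u$ and prove an oracle inequality that needs no lower bound on the eigenvalues of $\Sigma_u$.

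Second, we locate the limit of efficient estimation. The estimator attains the GLS variance if $\chi=o(\min\{T^2,N^{2/3}\})$. If $\chi/T^2\to\infty$ and $N/T\to\infty$, the worst-case relative efficiency of every estimator tends to zero.

Third, we find the minimax rate in a family of models beyond that limit. For errors that are differences of order $d$ across series, the optimal order of $R$ is $1/(N\min\{N,T\}^{2d})$, with no logarithmic factor.

Fourth, we study the Monte Carlo design of Bai and Liao (2013). Its error covariance has an exponentially small eigenvalue, and our estimator achieves $\|R\|=o_p(N^{-11/10})$ in it.

Efficient factor estimation has been studied by Breitung and Tenhofen (2011), Choi (2012), Bai and Li (2012), Bai and Liao (2013), Li et al. (2018) and Choi (2021). In these papers $S$ is of order $N$. The efficiency results of Bai and Liao (2013) and Li et al. (2018) also need $N=o(T^2)$, whereas we need only $\log N=o(T)$. On the other hand, they allow an unknown sparsity pattern and non-Gaussian, serially dependent errors, which we do not. Hong et al. (2023) and Li and Lyu (2025) study weights for heteroskedastic samples and for heterogeneous views. Zhou and Chen (2023) treat ill-conditioning of the signal rather than of the noise. We know of no earlier feasible factor estimator with a proven rate faster than $\sqrt N$ under unknown, nearly singular cross-sectional correlation, and of no corresponding lower bound.

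Several ingredients come from elsewhere. Adenstedt (1974) showed that a zero of a *known* spectral density speeds up the estimation of a mean. Our update is a reweighted form of the generalized canonical correlation analysis of Carroll (1968). Gradually decreasing a smoothing parameter is an idea from iteratively reweighted least squares (Daubechies et al. 2010), which Lerman et al. (2025) applied to subspace recovery with noiseless inliers. Exponential ill-conditioning of dense random triangular matrices was established by Viswanath and Trefethen (1998).

Section 2 explains the difficulty. Section 3 presents the estimator and the oracle inequality. Section 4 gives the efficiency results and lower bounds, Section 5 treats the simulation design, and Section 6 concludes. Proofs are in the appendices.

Throughout, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $A\preceq B$ means that $B-A$ is positive semidefinite. We write $a\ll b$ for $a=o(b)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

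## 2 The Difficulty with Small Eigenvalues

The usual argument for a feasible weight expands $\widehat\Sigma_u^{-1}$ around $\Sigma_u^{-1}$. This requires $\|\widehat\Sigma_u-\Sigma_u\|\ll\lambda_{\min}(\Sigma_u)$. Entries are estimated with errors of order $T^{-1/2}$, so the argument cannot go beyond $\chi=o(\sqrt T)$. Two simple models lie well outside this range.

**Example 2.1.** Let $r=1$, $\lambda_i=1$ and $u_{it}=\sigma_i(\epsilon_{it}-\epsilon_{i-1,t})$, with i.i.d. $\epsilon_{it}$. The errors in $\sum_iy_{it}/\sigma_i$ telescope, and $S$ is of order $N^3$. But the cancellation depends on the unknown $\sigma_i$, and a small error in each of them destroys it.

**Example 2.2.** Bai and Liao (2013) simulate from
$$u_{it}=\epsilon_{it}+a_{i-1}\epsilon_{i-1,t}+b_{i-2}\epsilon_{i-2,t}+c_{i-3}\epsilon_{i-3,t},\tag{2.1}$$
where terms with nonpositive indices are dropped and all the $\epsilon_{it},a_i,b_i,c_i$ are independent $\mathcal N(0,1)$. The coefficients are fixed over time. We shall see that $\lambda_{\min}(\Sigma_u)$ decays exponentially in $N$.

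Our approach rests on a different kind of accuracy. The sample covariance of $\ell\ll T$ Gaussian series has a small *relative* error in every direction, however small the variance in that direction is. We therefore invert unthresholded covariances of windows of $\ell$ series.

Two obstacles remain. Residuals inherit the error of the pilot factor estimate, which can be far larger than the variances to be estimated. Moreover, naive iteration can collapse onto one window, because the likelihood with fixed factors is unbounded (Anderson and Rubin 1956). We deal with both by reducing a ridge term slowly.

## 3 Annealed Weighted Principal Components

### 3.1 The estimator

Let $k\ge1$ be a known bound on the bandwidth of $\Sigma_u$. Choose a window length $\ell$ and a threshold $\bar\rho$. Draw $\omega$ uniformly from $\{0,\dots,\ell+k-1\}$, and delete every series $i$ with $(i+\omega)\bmod(\ell+k)<k$. The remaining series form windows $b=1,\dots,B$ with mutually uncorrelated errors. All windows except possibly the first and last have length $\ell$.

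Let $Y_b$, $\Lambda_b$ and $\Sigma_b$ be the data, loadings and error covariance of window $b$. Put
$$P_b=Y_b'(Y_bY_b')^{-1}Y_b,\qquad \tau_j=2^{-j}\ell^{-1/2}.$$
Start from the PC estimator $\widehat F_0$. For $j=1,\dots,T$, let $\widetilde F=\widehat F_{j-1}$ and do the following.

1. Compute $\widehat\Gamma_b=\{\widetilde F'(I_T-P_b)\widetilde F/T+\tau_jI_r\}^{-1}$ and $\widehat\Gamma=\sum_b\widehat\Gamma_b$.
2. If $\max_b\lambda_{\max}(\widehat\Gamma^{-1}\widehat\Gamma_b)>\bar\rho$, stop.
3. Otherwise let $\widehat F_j$ be a basis of the column space of $\sum_bP_b\widetilde F\widehat\Gamma_b$, normalized so that $\widehat F_j'\widehat F_j/T=I_r$.

The estimator $\widehat F$ is the last iterate computed.

To see the connection with WPC, let
$$W_b=\Big\{\tfrac1TY_b\big(I_T-\widetilde F\widetilde F'/T\big)Y_b'+\tfrac{\tau_j}TY_bY_b'\Big\}^{-1}.$$
Then $T^{-1}Y_b'W_bY_b\widetilde F=P_b\widetilde F\widehat\Gamma_b$. Step 3 is thus one power iteration for WPC with a block-diagonal weight. Each block inverts the residual covariance plus a shrinking multiple of the covariance of the data.

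### 3.2 Conditions

**Assumption 3.1.** The integers $r,k$ and the constants $c_1,c_2>0$ are fixed, and the following hold.

(i) The $u_t$ are i.i.d. $\mathcal N(0,\Sigma_u)$, and $F$ is nonrandom with $F'F/T=I_r$.

(ii) $\Sigma_u$ is positive definite, $\Sigma_{u,ij}=0$ for $|i-j|>k$, and $N^{-1}\sum_i\Sigma_{u,ii}^2\le c_1$.

(iii) $\max_i\|\lambda_i\|\le c_1$ and $\lambda_{\min}(\Lambda'\Lambda/N)\ge c_2$.

(iv) $N,T\to\infty$ and $\log N=o(T)$.

Random factors that are independent of the errors are covered by conditioning. Nothing is assumed about the size of $\lambda_{\min}(\Sigma_u)$.

### 3.3 An oracle inequality

Window $b$ carries the information $S_b=\Lambda_b'\Sigma_b^{-1}\Lambda_b$. Define
$$\Gamma_b(\tau)=\{(I_r+S_b)^{-1}+\tau I_r\}^{-1},\qquad\Gamma(\tau)=\sum_b\Gamma_b(\tau),$$
$$\rho(\tau)=\max_b\lambda_{\max}\{\Gamma(\tau)^{-1}\Gamma_b(\tau)\}.$$
Thus $\Gamma(\tau)$ is the total information when each window's contribution is capped at $1/\tau$, and $\rho(\tau)$ is the largest share of one window.

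**Theorem 3.1.** *There are $\kappa_0,C_0>0$, depending only on $r$, with the following property. Suppose that Assumption 3.1 holds, that $\ell\to\infty$ with $\ell\le N$, and that $\kappa:=\bar\rho+\ell/T\le\kappa_0$. Fix $\omega$, and let $j\le T$ satisfy $\rho(\tau_i)\le\bar\rho/2$ for $i=0,\dots,j$. Then, with probability approaching one,*
$$R(\widehat F)\preceq\{1+C_0\sqrt\kappa+o(1)\}\,\Gamma(\tau_j)^{-1}.$$
*This holds uniformly over $\omega$ and over models satisfying the conditions.*

**Remark 3.1.** The estimator does not need to know $j$. The bound is a matrix inequality, so different directions in the factor space may converge at different rates.

**Remark 3.2.** Since $\Gamma_b(\tau)\preceq I_r/\tau$ and $\tau\Gamma(\tau)$ increases with $\tau$,
$$\sup_{\tau'\ge\tau}\rho(\tau')\le\frac1{\tau\lambda_{\min}\{\Gamma(\tau)\}}.\tag{3.1}$$
So the condition on $\rho$ holds if, in every direction, sufficiently many windows carry information of order at least $1/\tau_j$.

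## 4 Efficient Estimation and Its Limit

### 4.1 Oracle efficiency

For a sequence $\eta=\eta_{N,T}\in(0,1]$, let $\mathcal C(\eta)$ be the class of models that satisfy Assumption 3.1 and
$$\eta\le\lambda_{\min}(\Sigma_u)\le\lambda_{\max}(\Sigma_u)\le c_1.$$

**Theorem 4.1.** *Suppose $1/\eta\ll\min\{T^2,N^{2/3}\}$. Choose $\ell$ and $\bar\rho$ with*
$$\eta^{-1/2}\ll\ell\ll\min\{T,N\eta\},\qquad \ell/(N\eta)\ll\bar\rho\ll1 .$$
*Then, along every sequence of models in $\mathcal C(\eta)$,*
$$S^{1/2}R(\widehat F)S^{1/2}\to^pI_r .$$
*For each $t$ with $\|f_t\|^2=o(T)$,*
$$S^{1/2}(H^{-1}\widehat f_t-f_t)\to^d\mathcal N(0,I_r),\qquad(\widehat f_t-Hf_t)'\widehat\Gamma(\widehat f_t-Hf_t)\to^d\chi^2_r,$$
*where $\widehat\Gamma$ is computed from $\widehat F$ with ridge $\tau_T$.*

The last statement gives feasible confidence regions without knowledge of the rate of convergence.

### 4.2 The optimal rate for over-differenced errors

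Write $\nabla z_i=z_i-z_{i-1}$ and fix $1\le d\le k$. Let $\mathcal P_d$ be the class of one-factor models with $F'F=T$ and
$$u_{it}=\sigma_i\nabla^de_{it},\qquad\lambda_i,\sigma_i\in[1/2,2].$$
Here the vectors $(e_{1-d,t},\dots,e_{Nt})'$ are i.i.d. $\mathcal N(0,\Psi)$ over $t$, and $\Psi$ has bandwidth at most $k-d$ and eigenvalues in $[1/2,2]$. All of $\lambda_i$, $\sigma_i$ and $\Psi$ are unknown. Put
$$\mathcal I_d=N\min\{N,T\}^{2d}.$$

**Theorem 4.2.** *Let $N,T\to\infty$ with $\log N=o(T)$.*

*(i) Throughout $\mathcal P_d$, $cN^{2d+1}\le S\le CN^{2d+1}$.*

*(ii) With $\bar\rho=\kappa_0/2$ and $\ell=\lfloor c_3\min\{N,T\}\rfloor$ for a sufficiently small constant $c_3$,*
$$\sup_{\mathcal P_d}P\{R(\widehat F)>C/\mathcal I_d\}\to0 .$$

*(iii) For every estimator $\check F$,*
$$\sup_{\mathcal P_d}P\{R(\check F)\ge c/\mathcal I_d\}\ge1/4 .$$
*This remains true if it is known that $\Psi=I$, that the loadings are equal, and that $|\log\sigma_i|\le T^{-d}/2$ for every $i$.*

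**Remark 4.1.** When $N>T$, the attainable information is that of $N/T$ independent panels of $T$ series each. The reason is that a stretch of about $T$ series has about $T$ unknown scales. These suffice to imitate a small shift of the whole factor path. The proof of (iii) constructs this imitation by a feedback rule that runs along the cross section.

### 4.3 Sharpness of the threshold

**Theorem 4.3.** *Let $r=1$, let $c_1$ be sufficiently large and $c_2\le1$. Suppose $N/T\to\infty$ and $\eta T^2\to0$. Then there is a sequence $M\to\infty$ such that every estimator $\check F$ satisfies*
$$\sup_{\mathcal C(\eta)}P\{S\,R(\check F)\ge M\}\ge1/4 .$$

For $N\ge T^3$, Theorems 4.1 and 4.3 show that the critical condition number is of order $T^2$. Below it, not knowing $\Sigma_u$ costs nothing asymptotically. Above it, the worst-case cost is unbounded.

## 5 The Simulation Design of Bai and Liao

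Design 1 of Bai and Liao (2013) has the errors (2.1), two i.i.d. standard normal factors, and i.i.d. loadings uniform on $[0,1]^2$. Its bandwidth is $k=3$. Probabilities in this section include the draw of the coefficients, loadings and factors.

**Theorem 5.1.** *In this design the following hold.*

*(i) $P\{\lambda_{\min}(\Sigma_u)\le1.08^{-N}\}\to1$.*

*(ii) If $\log N\ll\ell\ll T$, $\ell=N^{o(1)}$ and $\bar\rho=\kappa_0/2$, then*
$$\|R(\widehat F)\|=o_p(N^{-11/10}).$$

The design therefore falls outside the eigenvalue condition of the theory it illustrates, and $\sqrt N$ is not its optimal rate. The improvement in (ii) holds for both factors. It comes from many rare stretches of $O(\log N)$ series whose errors almost cancel, rather than from the single eigenvalue in (i). The exponent $11/10$ is not claimed to be optimal.

## 6 Conclusion

Small eigenvalues of the error covariance carry information about the factors, and much of it can be recovered. For banded covariances and large $N$, full GLS efficiency survives up to condition numbers of smaller order than $T^2$. Beyond that point, the over-differenced model shows that an estimator can exploit cancellation over about $T$ series at a time, but no more.

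Our proofs use Gaussian, serially independent errors and a known ordering of the series. We have not determined whether the term $N^{2/3}$ in Theorem 4.1 is necessary, or the exact efficiency loss when $\eta T^2$ has a finite positive limit.

## Appendix A: Proof of Theorem 3.1

We use the following standard fact (Davidson and Szarek 2001). For an $n\times m$ standard Gaussian matrix with $n\ge m$, the expected extreme singular values lie in $[\sqrt n-\sqrt m,\sqrt n+\sqrt m]$, and each is sub-Gaussian about its mean with variance proxy one.

### A.1 Preliminary bounds

**Lemma A.1.** *(i) $\Gamma(\tau)\succeq cN(1+\tau\ell)^{-1}I_r$ for all $\tau\geq0$. (ii) $\|R(\widehat F_0)\|=O_p(1/N)$.*

*Proof.* (i) Bandedness gives $\Sigma_b\preceq(2k+1)\mathrm{diag}(\Sigma_b)$. Hence, for small $c$, the matrix
$$\widetilde S_b=c\sum_{i\in b}\frac{\lambda_i\lambda_i'}{1+\Sigma_{u,ii}}$$
satisfies $\widetilde S_b\preceq S_b$ and $\widetilde S_b\preceq\ell I_r$. The map $A\mapsto A(I+\tau A)^{-1}$ is operator monotone, so $\Gamma_b(\tau)\succeq\widetilde S_b/(1+\tau\ell)$.

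Only $o(N)$ series are deleted. For a unit vector $x$, with sums over the retained series,
$$cN^2\le\Big\{\sum_i(x'\lambda_i)^2\Big\}^2\le\sum_i\frac{(x'\lambda_i)^2}{1+\Sigma_{u,ii}}\cdot\sum_i(x'\lambda_i)^2(1+\Sigma_{u,ii}).$$
The last sum is at most $CN$. Thus $\sum_b\widetilde S_b\succeq cNI_r$.

(ii) Let $U=(u_1,\dots,u_T)$. Up to a multiple of the identity, $Y'Y/T$ equals $F\Lambda'\Lambda F'/T+E$, where
$$E=\{F\Lambda'U+U'\Lambda F'+U'U-(\mathrm{tr}\,\Sigma_u)I_T\}/T .$$
The expectation of $\|E\|_F^2$ is at most $C\{\mathrm{tr}(\Lambda'\Sigma_u\Lambda)+\mathrm{tr}\,\Sigma_u^2\}\le CN$. The eigengap of the first term is at least $c_2N$. The Davis–Kahan theorem gives the result. ∎

### A.2 Representation of the windows

Let $n=T-r$. Use the orthonormal basis $(F/\sqrt T,F_\perp)$ of $\mathbb R^T$. In this basis,
$$T^{-1/2}\Sigma_b^{-1/2}Y_b=(L_b,Z_b),\qquad L_b=\Sigma_b^{-1/2}\Lambda_b+Z_b^0,$$
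where all entries of all the $Z_b^0$ and $Z_b$ are i.i.d. $\mathcal N(0,1/T)$. By the Woodbury identity,
$$P_b=\begin{pmatrix}I_r-\Xi_b&h_b'\\h_b&Q_b\end{pmatrix},\qquad\Xi_b=\{I_r+L_b'(Z_bZ_b')^{-1}L_b\}^{-1}.$$

Let $\Pi_b$ be the projection onto the row space of $Z_b$. Then
$$h_b=\Pi_bh_b,\qquad0\preceq Q_b\preceq\Pi_b,\qquad h_b'h_b=\Xi_b(I_r-\Xi_b),$$
where the last identity follows from $P_b^2=P_b$. Rotating the rows of $Z_b$ leaves $\Xi_b$ unchanged. So, given all the $\Xi_b$, the pairs $(h_b,\Pi_b)$ are independent, and their laws are invariant under rotations of $\mathbb R^n$.

Define $\Omega_b(\tau)=(\Xi_b+\tau I_r)^{-1}$ and $\Omega=\sum_b\Omega_b$. Define $\varrho(\tau)$ from these as $\rho(\tau)$ was defined from the $\Gamma_b$. Suppressing $\tau$, set
$$w_b=\mathrm{tr}(\Omega^{-1}\Omega_b),\qquad G=\sum_bh_b\Omega_b\Omega^{-1/2}.$$
Note that $\sum_bw_b=r$ and $w_b\le r\varrho$. In the rest of this appendix, $C$ depends only on $r$.

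**Lemma A.2.** *With probability approaching one, the following hold for all $b$ and all $\tau\in\{\tau_0,\dots,\tau_T\}$.*

*(i) $(1-\varepsilon)\Gamma_b\preceq\Omega_b\preceq(1+\varepsilon)\Gamma_b$, where $\varepsilon=C\sqrt{\ell/T}+o(1)$.*

*(ii) $\|\sum_bw_b\Pi_b\|\le C(\ell/T+\varrho)$.*

*(iii) $\|G\|\le1+o(1)$.*

*Proof.* (i) Since $\log B=o(T)$, a union bound shows that $\|Z_b^0\|$ and $\|Z_bZ_b'-I\|$ are at most $C\sqrt{\ell/T}+o(1)$ for all $b$. Also
$$x'(I_r+L_b'L_b)x=\|(x,\Sigma_b^{-1/2}\Lambda_bx)+(0,Z_b^0x)\|^2,$$
and $\|Z_b^0x\|\le\|Z_b^0\|\,\|(x,\Sigma_b^{-1/2}\Lambda_bx)\|$. Hence $\Xi_b^{-1}$ lies between $(1\pm\varepsilon)(I_r+S_b)$, which implies (i).

(ii) Condition on the $\Xi_b$. For a fixed unit vector $x$, the variable $x'\Pi_bx$ has the law of $\|\Pi g\|^2/\|g\|^2$. Here $g\sim\mathcal N(0,I_n)$, and $\Pi$ is a fixed projection of rank at most $\ell$. Since $\|g\|$ is independent of $g/\|g\|$, Jensen's inequality gives
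$$E\exp(sn\,x'\Pi_bx)\le(1-2s)^{-\ell/2}\le e^{2s\ell},\qquad0\le s\le1/4 .$$
Take $s=w_b/(4w^*)$ with $w^*=\max_bw_b$, and multiply over $b$. This yields
$$P\Big(\sum_bw_bx'\Pi_bx>2r\ell/n+16w^*\Big)\le e^{-4n}.$$
A $1/4$-net of the sphere has at most $9^n$ points, so (ii) fails with probability at most $e^{-n}$ for each $\tau$.

(iii) Conditionally, $G$ has the law of $\sum_bO_bA_b$. The $O_b$ are independent, uniformly distributed orthonormal $n\times r$ frames, and
$$A_b=\{\Xi_b(I_r-\Xi_b)\}^{1/2}\Omega_b\Omega^{-1/2},\qquad\sum_bA_b'A_b\preceq I_r .\tag{A.1}$$
Realize $O_b$ as the polar factor of a standard Gaussian matrix $G_b$. Then $E(G_b\mid O_b)=\mu O_b$, with $\mu\ge\sqrt n-\sqrt r$. The sum $\sum_bG_bA_b$ has the law of $G_1(\sum_bA_b'A_b)^{1/2}$. By Jensen's inequality,
$$Ee^{s\mu\|G\|}\le Ee^{s\|G_1\|}\le e^{s(\sqrt n+\sqrt r)+s^2/2}.$$
So $\mu\|G\|\le\sqrt n+\sqrt r+2\sqrt{\log T}$, except with probability $T^{-2}$. A union bound over the $T+1$ values of $\tau$ completes the proof. ∎

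### A.3 One iteration

Represent the span of $\widetilde F$ by $X=\binom{I_r}{\Delta}$, where $\Delta$ is $n\times r$. Then $R(\widetilde F)=\Delta'\Delta$. A change of basis affects neither the stopping statistic nor the updated span. We may therefore compute them from
$$\widehat\Omega_b=\{X'(I-P_b)X+\tau X'X\}^{-1}\qquad\text{and}\qquad\sum_bP_bX\widehat\Omega_b .$$
Let $\Delta^+$ represent the updated span.

**Lemma A.3.** *Let $\kappa_0$ be small enough. On the event of Lemma A.2, suppose that $\varrho\le4\bar\rho$ and $\|\Delta\Omega^{1/2}\|\le2$. Then, for large $N$ and $T$, each $\widehat\Omega_b$ lies between $(1\pm C\sqrt\kappa)\Omega_b$, and*
$$\|\Delta^+\Omega^{1/2}-G\|\le C\sqrt\kappa+o(1).$$
*The $o(1)$ term does not depend on $\tau$ or $\Delta$.*

*Proof.* Let $K_b=\Omega_b^{1/2}\Omega^{-1/2}$, so that $\|K_b\|^2\le w_b$. Put
$$\alpha_b=\|\Pi_b\Delta\Omega_b^{1/2}\|_F,\qquad\beta_b=\|\Delta\Omega_b^{1/2}\|_F .$$
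Since $\Delta\Omega_b^{1/2}=\Delta\Omega^{1/2}K_b'$, we have $\alpha_b^2\le\beta_b^2\le4w_b$. Lemma A.2(ii) gives $\sum_b\alpha_b^2\le C\kappa$. Also $\sum_b\beta_b^4\le C\kappa$.

Direct multiplication gives
$$\widehat\Omega_b^{-1}=\Omega_b^{-1}-h_b'\Delta-\Delta'h_b+\Delta'\{(1+\tau)I-Q_b\}\Delta .$$
Because $\|h_b\Omega_b^{1/2}\|\le1$ and $h_b=\Pi_bh_b$, it follows that
$$\widehat\Omega_b=\Omega_b^{1/2}(I_r+E_b)\Omega_b^{1/2},\qquad\|E_b\|\le4(\alpha_b+\beta_b^2).$$
Thus $\max_b\|E_b\|\le C\sqrt\kappa$, which is the first claim, and $\sum_b\|E_b\|^2\le C\kappa$.

The upper and lower blocks of $\sum_bP_bX\widehat\Omega_b$ are
$$\mathcal A=\sum_b(I_r-\Xi_b+h_b'\Delta)\widehat\Omega_b,\qquad\mathcal B=\sum_b(h_b+Q_b\Delta)\widehat\Omega_b .$$

For the lower block, $\mathcal B\Omega^{-1/2}-G=\sum_b\Pi_bD_bK_b$, where
$$D_b=h_b\Omega_b^{1/2}E_b+Q_b\Delta\Omega_b^{1/2}(I_r+E_b),\qquad\sum_b\|D_b\|_F^2\le C\kappa .$$
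For any $n\times r$ matrix $Z$ with $\|Z\|_F=1$,
$$\Big\langle Z,\sum_b\Pi_bD_bK_b\Big\rangle\le\Big(\sum_bw_b\|\Pi_bZ\|_F^2\Big)^{1/2}\Big(\sum_b\|D_b\|_F^2\Big)^{1/2}\le C\kappa .$$
Hence $\|\mathcal B\Omega^{-1/2}-G\|\le C\kappa$.

For the upper block, $\|(-\Xi_b+h_b'\Delta)\Omega_b^{1/2}\|\le1+\beta_b\le2$. Therefore
$$\|\Omega^{-1/2}\mathcal A\Omega^{-1/2}-I_r\|\le C\sqrt\kappa+4\|\Omega^{-1/2}\|\sum_b\sqrt{w_b}\le C\sqrt\kappa+4\sqrt{rB/\lambda_{\min}(\Omega)} .$$
By Lemmas A.1(i) and A.2(i), $B/\lambda_{\min}(\Omega)=O(\ell^{-1/2})$ for all $\tau\le\tau_0$. The second claim now follows from
$$\Delta^+\Omega^{1/2}=(\mathcal B\Omega^{-1/2})(\Omega^{-1/2}\mathcal A\Omega^{-1/2})^{-1}.\qquad∎$$

### A.4 Completion of the proof

Let $\Delta_i$ represent $\widehat F_i$. We show that every iterate computed satisfies
$$\varrho(\tau_i)\le2\bar\rho,\qquad\|\Delta_i\Omega(\tau_i)^{1/2}\|\le1+C\sqrt\kappa+o(1)\le5/4 .\tag{A.2}$$
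Take $\kappa_0$ so small that Lemma A.2(i) gives $\varrho\le1.2\rho$, and that Lemma A.3 puts the stopping statistic within a factor $1.2$ of $\varrho$.

For $i=0$, the first bound follows from the hypothesis on $\rho(\tau_0)$. The second follows from Lemma A.1(ii), because $\|\Omega(\tau_0)\|\le B\sqrt\ell=o(N)$.

Suppose (A.2) holds at $i-1$. We have $\Omega_b(\tau_{i-1})\preceq\Omega_b(\tau_i)\preceq2\Omega_b(\tau_{i-1})$. So $\varrho(\tau_i)\le4\bar\rho$ and $\|\Delta_{i-1}\Omega(\tau_i)^{1/2}\|\le2$, and Lemma A.3 applies. If the algorithm does not stop, then $\varrho(\tau_i)\le1.2\bar\rho$, and Lemmas A.2(iii) and A.3 give (A.2) at $i$.

For $i\le j$, the stopping statistic is at most $1.44\rho(\tau_i)<\bar\rho$. So the final index $\hat\jmath$ is at least $j$. Since $\Omega(\tau_{\hat\jmath})\succeq\Omega(\tau_j)$, the theorem follows from (A.2) and Lemma A.2(i). ∎

## Appendix B: Proof of Theorem 4.1

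**Step 1: the windows lose little information.** Let $S_*=\sum_bS_b$. Fix $x$ and put $w=\Sigma_u^{-1}\Lambda x$. Completing the square gives
$$x'(S-S_*)x=\min_v(w-v)'\Sigma_u(w-v)\ge0,$$
where $v$ ranges over vectors that vanish on the deleted series.

Extend the set of deleted indices periodically to $\mathbb Z$. Let $L=\lceil\eta^{-1/2}\rceil$, and let $\phi_i=(1-\mathrm{dist}_i/L)_+$, where $\mathrm{dist}_i$ is the distance from $i$ to that set. Take $v_i=(1-\phi_i)w_i$.

Under the random offset, $E\phi_i^2$ does not depend on $i$ and is at most $CL/\ell$. For $|i-j|\le k$, we have $E(\phi_i-\phi_j)^2\le C/(L\ell)$. Using $E\phi_i\phi_j=E\phi_i^2-\frac12E(\phi_i-\phi_j)^2$,
$$E\,x'(S-S_*)x\le\frac{CL}\ell\,w'\Sigma_uw+\frac C{L\ell}\|w\|^2\le\frac C{\ell\sqrt\eta}\,x'Sx .$$
Markov's inequality, applied to the trace, gives $S^{-1/2}S_*S^{-1/2}\to^pI_r$.

**Step 2: the algorithm runs to the end.** We have $\|\Gamma_b(\tau)\|\le\min\{1/\tau,C\ell/\eta\}$. With Lemma A.1(i), this gives $\rho(\tau)\le C\ell/(N\eta)\ll\bar\rho$ for every $\tau$. So Appendix A applies with $j=T$ and $\kappa\to0$. With $\Omega=\Omega(\tau_T)$,
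$$\Delta_T\Omega^{1/2}=G+o_p(1).$$

**Step 3: the variance.** Since $\tau_T\ell/\eta\to0$, we have $\Xi_b\Omega_b=I_r+o_p(1)$ uniformly in $b$. Also $B=o(N)$ and $S_*\succeq cNI_r$. Consequently $S^{-1/2}\Omega S^{-1/2}\to^pI_r$, and the matrices in (A.1) satisfy $\sum_bA_b'A_b\to^pI_r$.

The difference $G'G-\sum_bA_b'A_b$ has the law of $\sum_{a\ne b}A_a'O_a'O_bA_b$. Terms belonging to distinct unordered pairs are uncorrelated. So its conditional mean squared Frobenius norm is at most $Cn^{-1}(\sum_b\|A_b\|_F^2)^2\le C/n$. Hence $G'G\to^pI_r$, which proves the first assertion.

**Step 4: normality.** The algorithm is equivariant under rotations of $\mathbb R^T$, and the law of $Y$ is invariant under those that fix $F$. Therefore the matrix $\Delta$ representing $\widehat F$ has the law of $OR^{1/2}$, where $O$ is a uniform frame independent of $R$.

Let $z_t'$ be row $t$ of $F_\perp$. Then
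$$H^{-1}\widehat f_t-f_t=\sqrt T\Delta'z_t,\qquad\|z_t\|^2=1-\|f_t\|^2/T\to1 .$$
Since $\sqrt TO'z_t\to^d\mathcal N(0,I_r)$, the normal limit follows from Step 3. Finally, $H'\widehat\Gamma H=\sum_b\widehat\Omega_b$. By Lemma A.3 this is asymptotically equivalent to $\Omega$, and hence to $S$. The chi-squared limit follows. ∎

## Appendix C: Proofs of Theorems 4.2 and 4.3

### C.1 Parts (i) and (ii) of Theorem 4.2

Consider $m$ consecutive series, relabelled $1,\dots,m$. Let $\varphi(x)=x^d(1-x)^d$ on $[0,1]$ and zero elsewhere, and put $v_i=\varphi(i/(m+1))/\sigma_i$. Then $\sum_iv_i\lambda_i\ge cm$. Summation by parts gives $v'\Sigma_uv\le Cm^{1-2d}$. By the Cauchy–Schwarz inequality, these series carry information at least $cm^{2d+1}$. Taking $m=N$ gives the lower bound in (i).

For the upper bound, solve $\nabla^dV_i=\lambda_i/\sigma_i$ with $V_i=0$ for $i\le0$. Then $|V_i|\le CN^d$, so $S\le V'\Psi^{-1}V\le CN^{2d+1}$.

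For (ii), let $j$ be the first index with $\tau_j\le\ell^{-2d-1}$. Then $j\le T$ for large $T$. Every full window has $\Gamma_b(\tau_j)\ge c/\tau_j$. By (3.1), $\rho(\tau_i)\le C/(B-2)$ for $i\le j$, and this is at most $\bar\rho/2$ if $c_3$ is small. Theorem 3.1 gives
$$R(\widehat F)\le C\tau_j/B\le C/(N\ell^{2d})$$
with probability approaching one. ∎

### C.2 Part (iii) of Theorem 4.2

For $\theta\in[-1,1]^{T-1}$, let $\phi_\theta=(\sqrt T,\theta')'$. Let the $i$th series, as a vector in $\mathbb R^T$, be
$$y_i=\phi_\theta+e^{\alpha_i}\xi_i,\qquad\xi_i=\nabla^d\epsilon_i,$$
where the $\epsilon_i$ are i.i.d. $\mathcal N(0,I_T)$. Draw the $\alpha_i$ independently from the density $p(\alpha)=a^{-1}\cos^2\{\pi\alpha/(2a)\}$ on $[-a,a]$, with $a=T^{-d}/2$. This density has Fisher information $\pi^2/a^2$.

For each value of $\alpha$, the model is in $\mathcal P_d$, with common loading $\|\phi_\theta\|/\sqrt T\in[1,\sqrt2]$. Let $P_\theta$ be the law of $Y$ with $\alpha$ integrated out.

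**Lemma C.1.** *For every smooth $\psi$ with $|\psi|\le1$ and bounded derivatives, and every coordinate $t$,*
$$|\partial_{\theta_t}E_\theta\psi(Y)|\le C\sqrt{\mathcal I_d}.$$

*Proof.* **Step 1: integration by parts.** Let $\iota=\partial_{\theta_t}\phi_\theta$, a unit vector. We shall construct $V_i\in\mathbb R^T$ and $\delta_i\in\mathbb R$, with $V_i=0$ for $i\le0$, such that
$$\nabla^dV_i=e^{-\alpha_i}\iota-\delta_i\xi_i,\qquad i=1,\dots,N.\tag{C.1}$$
They will be polynomials in $(\epsilon_j)_{j\le i}$ with coefficients that are smooth in $\alpha$. Moreover, $\delta_i$ will depend on $\alpha$ only through $(\alpha_j)_{j<i}$.

By (C.1), moving $(\epsilon,\alpha)$ in the direction $(V,\delta)$ changes $Y$ to first order exactly as moving $\theta_t$ does. Integration by parts therefore gives $\partial_{\theta_t}E\psi=E\{\psi\,(M_1-M_2)\}$, where
$$M_1=\sum_i(\langle V_i,\epsilon_i\rangle-\mathrm{tr}\,J_i),\qquad J_i=\frac{\partial V_i}{\partial\epsilon_i},\qquad M_2=\sum_i\delta_i\frac{p'(\alpha_i)}{p(\alpha_i)}.$$
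Given $\alpha$, the terms of $M_1$ are martingale differences. Given $\epsilon$, so are those of $M_2$. The Gaussian identity
$$E(\langle V_i,\epsilon_i\rangle-\mathrm{tr}\,J_i)^2=E\|V_i\|^2+E\,\mathrm{tr}(J_i^2)$$
then yields
$$|\partial_{\theta_t}E\psi|^2\le2\sum_i\big(E\|V_i\|^2+E\|J_i\|_F^2+\pi^2a^{-2}E\delta_i^2\big).\tag{C.2}$$

If $N\le T$, take $\delta_i=0$. Then $\|V_i\|\le CN^d$ and $J_i=0$, and the lemma follows. Assume from now on that $N>T$.

**Step 2: the feedback rule.** Let $\gamma=c_4/T$, with $c_4$ small. Stack
$$x_i=(\gamma^{d-1}V_i,\ \gamma^{d-2}\nabla V_i,\ \dots,\ \nabla^{d-1}V_i)\in\mathbb R^d\otimes\mathbb R^T .$$
Let $\mathsf N$ be the $d\times d$ upper shift matrix, let $\mathsf e$ be the last unit vector of $\mathbb R^d$, and put $\mathsf U=(I-\gamma\mathsf N)^{-1}$. Then
$$x_i=(\mathsf U\otimes I_T)(x_{i-1}+\mathsf e\otimes\nabla^dV_i).$$

Put $q=d+1$ and $\nu=\binom{2d}d$, so that $\xi_i\sim\mathcal N(0,\nu I_T)$. The matrix $\mathsf A=q\mathsf N-\nu\,\mathsf e\mathsf c'$ is $q$ times a companion matrix. We can therefore choose $\mathsf c\in\mathbb R^d$ so that all its eigenvalues equal $-q$. Let $\mathsf P\succ0$ solve $\mathsf A'\mathsf P+\mathsf P\mathsf A=-I$, and write $\|x\|_*^2=x'(\mathsf P\otimes I_T)x$.

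Set $\delta_i=0$ unless $q$ divides $i$. When it does, set
$$\delta_i=\gamma\langle\xi_i,z_i\rangle,\qquad z_i=(\mathsf c'\otimes I_T)x_{i-1}.$$
Together with (C.1), this defines $V$ and $\delta$ recursively, with the dependence required in Step 1. At such an index, $x_{i-1}$ depends only on $(\alpha_j)_{j<i}$ and $(\epsilon_j)_{j\le i-q}$. In particular, it is independent of $\xi_i$.

**Step 3: stability.** For $i$ divisible by $q$,
$$x_{i+q-1}=\mathcal M_ix_{i-1}+g_i,\qquad\mathcal M_i=(\mathsf U^q\otimes I_T)(I-\gamma\,\mathsf e\mathsf c'\otimes\xi_i\xi_i'),\qquad\|g_i\|\le C .$$
Here $E\mathcal M_i=\{I+\gamma\mathsf A+O(\gamma^2)\}\otimes I_T$. Also $E\|\xi_i\xi_i'z\|^2=\nu^2(T+2)\|z\|^2$ for fixed $z$. So, for fixed $x$ and small $c_4$,
$$E\|\mathcal M_ix\|_*^2\le\|x\|_*^2-\gamma\|x\|^2+C\gamma^2T\|x\|^2\le(1-c\gamma)^2\|x\|_*^2 .$$
Minkowski's inequality gives
$$(E\|x_{i+q-1}\|_*^2)^{1/2}\le(1-c\gamma)(E\|x_{i-1}\|_*^2)^{1/2}+C .$$
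Hence $E\|x_i\|^2\le C/\gamma^2$ at the end of each cycle. The same moment bounds extend this to the intermediate indices. It follows that
$$E\|V_i\|^2\le CT^{2d},\qquad E\delta_i^2\le C .$$
Finally, $J_i=-\delta_iI_T-\gamma\xi_iz_i'$ when $q$ divides $i$, and $J_i=0$ otherwise. So $E\|J_i\|_F^2\le CT$. The right side of (C.2) is thus at most $CNT^{2d}$. ∎

We finish with Assouad's argument. Let $\theta$ be uniform on $\{-h,h\}^{T-1}$, with $h=c/\sqrt{\mathcal I_d}$. By Lemma C.1, for small $c$, the laws at neighbouring vertices are within total variation distance $1/4$.

Given $\check F$, let $\check\theta$ be the vertex for which $\phi_{\check\theta}$ makes the smallest angle with the line spanned by $\check F$. Each sign of $\check\theta$ is wrong with probability at least $3/8$. So, with probability at least $2/7$, at least one eighth of the signs are wrong. On that event, Lagrange's identity gives
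$$\sin^2\angle(\phi_{\check\theta},\phi_\theta)\ge\frac{\|\check\theta-\theta\|^2}{4T}\ge\frac{h^2}{16}.$$
The angle between $\check F$ and $\phi_\theta$ is at least half of this angle, so $R(\check F)\ge h^2/64$. The probability $2/7$ is an average over $(\theta,\alpha)$, so it is reached at some parameter value. ∎

### C.3 Proof of Theorem 4.3

Take the models of Section C.2 with $d=1$, and add independent $\mathcal N(0,\eta)$ noise to every observation. The resulting models belong to $\mathcal C(\eta)$. The added noise does not depend on the parameters, so the lower bound $R\ge c/(NT^2)$ persists.

The vector $v$ of Section C.1, with $m=N$, now satisfies $v'\Sigma_uv\le C(N^{-1}+\eta N)$. Hence $S\ge cN\min\{N^2,1/\eta\}$. The theorem holds with $M=c\min\{N^2,1/\eta\}/T^2$. ∎

## Appendix D: Proof of Theorem 5.1

### D.1 A random recurrence

From (2.1),
$$v'\Sigma_uv=\sum_{j\ge1}(v_j+a_jv_{j+1}+b_jv_{j+2}+c_jv_{j+3})^2 .$$
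Take $v$ supported on $\{i_0,\dots,i_0+m\}$. Set $v_{i_0+m}=1$, and choose the other entries backwards so that the terms with $i_0\le j<i_0+m$ vanish. Write
$$x_n=v_{i_0+m-n},\qquad s_n=x_n^2+x_{n-1}^2+x_{n-2}^2 .$$
Then $x_{n+1}=\sqrt{s_n}\,Z_{n+1}$, with i.i.d. standard normal $Z_n$. Moreover,
$$v'\Sigma_uv=1+\zeta,\qquad E(\zeta\mid v)\le3s_m,\tag{D.1}$$
where $\zeta$ collects the terms with $j<i_0$. In particular, $\zeta=0$ if $i_0=1$.

For $\alpha,\beta\in(0,1)$, put $\psi_n=x_n^2+\alpha x_{n-1}^2+\beta x_{n-2}^2$, which is comparable to $s_n$. Then
$$\psi_{n+1}=s_n(Z_{n+1}^2+t_n),\qquad t_n=(\alpha x_n^2+\beta x_{n-1}^2)/s_n\in[0,1].$$
The increments of $\log\psi_n$ have uniformly bounded conditional variances, so a martingale law of large numbers applies to them.

We also use
$$g(t):=E(Z^2+t)^{-1}=\mathsf m(\sqrt t)/\sqrt t,$$
where $\mathsf m$ is the Mills ratio of the standard normal law. From $\mathsf m'(x)=x\mathsf m(x)-1$ we obtain $\mathsf m(x)\ge\sqrt{\pi/2}-x$ and $-g'(t)=\{1+(1-t)g(t)\}/(2t)$.

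### D.2 Typical growth, and part (i)

The geometric mean $\mathsf G(t)=\exp E\log(Z^2+t)$ is concave in $t$. Since $E\log Z^2>-1.2704$, integrating the lower bound on $g$ gives
$$\log\mathsf G(t)\ge-1.2704+\sqrt{2\pi t}-t .$$
Hence $\mathsf G(0)\ge0.28$, $\mathsf G(0.25)\ge0.76$ and $\mathsf G(0.64)\ge1.09$. With $(\alpha,\beta)=(0.64,0.25)$, concavity yields
$$s_n\mathsf G(t_n)\ge x_n^2\mathsf G(\alpha)+x_{n-1}^2\mathsf G(\beta)+x_{n-2}^2\mathsf G(0)\ge1.09\,\psi_n .$$
It follows that
$$P(s_n\ge1.085^n)\to1 .\tag{D.2}$$
Taking $i_0=1$ and $m=N-1$ in (D.1) proves part (i).

### D.3 The probability of decay

**Lemma D.1.** *There are $\beta_0<1$ and $m_2=O(\log N)$ such that, for large $N$ and from any nonzero state at time $n$,*
$$P(s_{n+m_2}\le s_nN^{-1.1}/12)\ge N^{-\beta_0}.$$

*Proof.* Let $t_*=0.09$. Let $Q$ make the $Z_n$ i.i.d. with density $\{g(t_*)(Z^2+t_*)\}^{-1}$ relative to the standard normal law. Let $K$ be the Kullback–Leibler divergence of one step under $Q$ from one step under $P$. Define
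$$\mathsf b=-g'(t_*)/g(t_*)^2,\qquad\mathsf a=1/g(t_*)-t_*\mathsf b .$$
From $\mathsf m(0.3)=1.001837\ldots$ we get $\mathsf a<0.1184$ and $\mathsf b<2.013$. Jensen's inequality gives $K\le\log\mathsf b<0.6997$. It also gives, for $t\ge0$,
$$E_Q\log(Z^2+t)+K=E_Q\log\frac{Z^2+t}{g(t_*)(Z^2+t_*)}\le\log(\mathsf a+\mathsf bt).$$

Now take $(\alpha,\beta)=(0.404,0.128)$. Then
$$\mathsf a+\mathsf b\alpha\le0.932,\qquad\mathsf a+\mathsf b\beta\le0.932\,\alpha,\qquad\mathsf a\le0.932\,\beta,$$
so $s_n(\mathsf a+\mathsf bt_n)\le0.932\,\psi_n$. Under $Q$, the conditional mean increment of $\log\psi_n$ is therefore at most $-\mu$, where $\mu=K+0.0704$.

Fix a small $\varepsilon>0$ and let $m_2=\lceil(1.1+\varepsilon)(\log N)/\mu\rceil$. With $Q$-probability tending to one, uniformly in the initial state, the required decay occurs and the log likelihood ratio is at most $m_2(K+\varepsilon)$. The $P$-probability of decay is thus at least $\frac12e^{-m_2(K+\varepsilon)}$. Finally,
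$$1.1\,K/\mu\le1.1\times0.6997/0.7701<1,$$
so a sufficiently small $\varepsilon$ gives the claim. ∎

### D.4 Proof of part (ii)

By (D.2), choose $m_1=O(\log N)$ so that $s_{m_1}\ge N^2$ with probability at least $1/2$. Let $m=m_1+m_2$, so that $m+1\le\ell$ for large $N$. Construct $v$ inside each full window, and call the window *good* if
$$v'\Sigma_uv\le N^{-1.1}\|v\|^2 .$$
By (D.1), $\zeta\le6s_m$ with conditional probability at least $1/2$. Also $\|v\|^2\ge s_{m_1}$. Lemma D.1 then shows that a full window is good with probability $\pi_N\ge N^{-\beta_0}/4$. Different windows involve disjoint sets of coefficients, so they are independent.

Let $z_b=\Lambda_b'v/\|v\|$. Then $\|z_b\|^2\le2(m+1)$. Because the loadings are independent of $v$, we have $E(z_bz_b'\mid v)\succeq I_2/12$.

Let $j$ be the first index with $\tau_j\le N^{-1.1}$. Then $j\le T$ for large $T$. In a good window, the Cauchy–Schwarz inequality gives $S_b\succeq N^{1.1}z_bz_b'$, and so
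$$\tau_j\Gamma_b(\tau_j)\succeq\frac{z_bz_b'}{2+\|z_b\|^2}\succeq\frac{z_bz_b'}{2m+4}.$$
Sum the last matrix over the good windows. The sum has mean at least $cB\pi_Nm^{-1}I_2$ and total variance at most $B\pi_N$. Since $B\pi_N\ge N^{1-\beta_0-o(1)}\gg m^2$, Chebyshev's inequality gives
$$\tau_j\lambda_{\min}\{\Gamma(\tau_j)\}\to^p\infty .$$

Normalizing the random factors multiplies the loadings by $(F'F/T)^{1/2}\to^pI_2$, which does not affect this conclusion. By the law of large numbers, Assumption 3.1 holds conditionally on the coefficients, loadings and factors, with probability approaching one. Inequality (3.1) and Theorem 3.1 now give $\|R(\widehat F)\|=o_p(\tau_j)=o_p(N^{-11/10})$. ∎
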